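# FedBiN: Client Heterogeneity Makes Nonconvex Constrained Bilevel Optimization Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

For federated bilevel problems with convex lower-level inequality constraints, the known rates concern a penalized surrogate. The original objective can be discontinuous, and the two have been linked only at nondegenerate points. We show that client heterogeneity can replace both convexity and nondegeneracy. Suppose that each client's lower-level objective and constraints carry random offsets $b+\langle a,y\rangle+\frac{\tau}{2}\|y\|^2$ with twice differentiable densities. We prove that the population average of the exact hyperobjective is then continuously differentiable. Its gradient is Lipschitz up to a logarithm, with explicit polynomial constants. The lower level may have a nonconvex objective, nonconvex coupled constraints and integer variables, and no constraint qualification is needed. Given an approximate lower-level solver, our method FedBiN finds an $\varepsilon$-stationary point of this objective in $\tilde O(\varepsilon^{-2})$ rounds with $\tilde O(\varepsilon^{-3})$ clients, and the latter exponent is optimal. The smoothness theorem is essentially sharp: differentiability fails without the scalar $\tau$, second derivatives need not exist even for Gaussian offsets, and the dependence on the lower-level dimension is attained.

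## 1 Introduction

Bilevel optimization (BLO) minimizes an upper-level (UL) loss evaluated at the solution of a lower-level (LL) problem. The resulting function of the UL variable is the hyperobjective. It is smooth when the LL problem is smooth, unconstrained and strongly convex. With a merely convex LL it may jump, and finding small hypergradients is intractable (Chen et al., 2024). With a nonconvex LL, smooth bilevel programs are as general as lower semicontinuous minimization (Bolte et al., 2025).

In federated BLO, every client has its own LL problem. FedBiC (Anonymous, 2027) lets these problems carry convex inequality constraints, and proves rates for a gap-function penalty. Its link to the original problem is asymptotic. It also requires linear independence of the active constraint gradients (LICQ), strict complementarity and a second-order condition at the limit point, for every client. Small perturbations cannot in general enforce such conditions at all UL points (Jiang et al., 2026).

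FedBiC treats the variation of solution maps and active sets across clients as a difficulty. We ask whether this variation makes the original problem easier. Different clients switch solutions at different values of the shared variable, so their average might be smooth even when no individual hyperobjective is continuous.

### 1.1 Our Approach: FedBiN

Our main result, Theorem 4.1, confirms this without any convexity. If $y\in\mathbb R^m$, it suffices that each LL function has $m+2$ random coefficients: a constant, a linear term and one scalar curvature. This is not smoothing by convolution, because the shared variable may deform the LL functions in directions that the random coefficients do not span.

The proof has three steps.

1. After discretizing the LL domain, we fix the coefficients of all functions but one. The remaining coefficients for which a given point is optimal form a convex polyhedron, even though the LL problem is nonconvex.
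2. A smooth deformation lies between two paraboloids that touch it at this point. The polyhedron therefore moves by a small volume-preserving shear, and its convexity bounds the second difference of its probability from above. Probabilities sum to one, so the bound becomes two-sided.
3. A dyadic argument combines the estimates for the separate functions, at the cost of a logarithm.

No constant depends on the discretization. Once the objective is known to be smooth, a simple projected gradient method suffices.

### 1.2 Related Works

FedBiC builds on the gap function of Yao et al. (2025). Bai et al. (2026) obtain C- and M-stationary limit points for penalties based on it, under constraint qualifications. Kornowski et al. (2024) give Goldstein stationarity rates for strongly convex, linearly constrained lower levels. Yang et al. (2026) allow a nonconvex LL with global solves. They assume a fixed feasible set and a locally Lipschitz hyperobjective. Table 1 compares these results with ours.

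**Table 1: Guarantees for the original problem.**

| Work | LL class | Constraints depend on $x$ | Further hypotheses | Guarantee |
|---|---|---|---|---|
| FedBiC | convex | yes | nondegenerate limit | asymptotic |
| Bai et al. | convex | yes | constraint qualifications | asymptotic |
| Kornowski et al. | strongly convex | yes, linear | LICQ | Goldstein rate |
| Yang et al. | nonconvex | no | definable, Lipschitz hyperobjective | Clarke limits, Goldstein rate |
| This paper | nonconvex, mixed-integer | yes, nonconvex | heterogeneous population | gradient, $\tilde O(\varepsilon^{-2})$ rounds |

Smoothing by aggregation is an old idea in demand theory (Araujo & Mas-Colell, 1978; Dierker et al., 1984). In optimization, differentiability in expectation is known for bilevel linear programs with a random right-hand side (Burtscheidt et al., 2020) and for perturbed linear optimizers (Berthet et al., 2020). In those two settings the parameter acts by translating the noise. Tian Harris et al. (2016) compute the law of the solution of a randomly tilted convex program.

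Our proofs borrow several ideas. Shifting the noise so that a given solution stays optimal appears in private discrete optimization (Neel et al., 2020). It is also close to the winner and loser gaps of Beier & Vöcking (2006). Both rely on separated solutions. We replace separation by touching paraboloids, a standard tool in elliptic regularity (Caffarelli & Cabré, 1995). The one-sided bound is modeled on Prékopa (1973), and the dyadic step on Marchaud (1927).

## 2 Problem Formulation

A client consists of a *type* and *offsets*. The type specifies:

- a nonempty compact subset $\mathcal Y$ of the closed unit ball $B\subset\mathbb R^m$;
- an LL objective $g_0$ and constraint functions $g_1,\dots,g_p$;
- a UL loss $F$.

Types have an arbitrary distribution, and these data depend measurably on the type. Constraints that do not involve $x$, including integrality, can be absorbed into $\mathcal Y$.

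The offsets are vectors $\xi_j=(b_j,a_j,\tau_j)\in\mathbb R^{m+2}$ for $0\le j\le p$. With $\chi(y):=(1,y,\|y\|^2/2)$, put
$$G_j(x,y):=g_j(x,y)+\langle\xi_j,\chi(y)\rangle,$$
$$S(x):=\operatorname*{argmin}_{y\in\mathcal Y}\{G_0(x,y): G_j(x,y)\le0,\ 1\le j\le p\}.$$
If the LL problem is infeasible, we set $S(x):=\{\varnothing\}$, where $\varnothing$ is an isolated extra outcome with loss $F(x,\varnothing)$.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. For $N$ independent clients drawn from the population, the federated problem is
$$\min_{x\in\mathcal X,\ y_i\in S_i(x)}\ \frac1N\sum_{i=1}^NF_i(x,y_i).\tag{1}$$
For each $x$, the set $S(x)$ is almost surely a single outcome $y^*(x)$ (Lemma B.1). The population form of (1) therefore minimizes
$$\Phi(x):=\mathbb E\,F(x,y^*(x)),\tag{2}$$
and its optimistic and pessimistic versions agree. Norms of derivatives below are operator norms.

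**Assumption 2.1 (Data).** There is $\ell>0$ such that the following hold for every type.

1. Each $g_j(x,y)$ is the sum of a continuous function of $y\in\mathcal Y$ and a function on $\mathbb R^d\times B$. The derivatives $\partial_x^\alpha\partial_y^{\alpha'}$ of the latter are continuous and bounded by $\ell^\alpha$, for $\alpha\in\{1,2\}$ and $\alpha'\in\{0,1,2\}$.
2. $F$ takes values in $[0,1]$, is Borel in $y$ and is $C^2$ in $x\in\mathbb R^d$, with $\|\partial_x^\alpha F\|\le\ell^\alpha$ for $\alpha\in\{1,2\}$.

**Assumption 2.2 (Heterogeneity).** There is $\kappa\ge1$ such that, given the type, $\xi_0,\dots,\xi_p$ are independent and have densities $\rho_j\in W^{2,1}$ with
$$\int\|\nabla\rho_j\|\le\kappa,\qquad\int\|\nabla^2\rho_j\|\le\kappa^2 .$$

Gaussian offsets with any mean and standard deviation $s\le1$ satisfy this with $\kappa=\sqrt{m+3}/s$. Compactly supported densities are also allowed, and the densities need not be known. In personalized learning, $a_0$ and $\tau_0$ arise from a proximal term whose anchor and strength vary across clients. When $\mathcal Y$ lies on a sphere, as for rescaled $\pm1$ variables, $\tau_j$ merges with $b_j$ and linear functions stay linear.

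Our bounds are stated in terms of
$$A:=4(p+1)\kappa\ell,\qquad \Lambda(t):=4+\log_2^+\frac1{\ell t}.$$

## 3 FedBiN Algorithm

### 3.1 Preliminaries: Approximate Lower-Level Solutions

For $r\ge0$, the *tightened problem* has constraints $G_j(x,y)\le-\ell r$ for $j\ge1$. Let $V_r(x)$ be its optimal value, which is $+\infty$ if it is infeasible. Define
$$S(x,r):=\{y\in\mathcal Y:\ G_0(x,y)\le V_r(x)+\ell r,\ \ G_j(x,y)\le\ell r\ \ (j\ge1)\},$$
and include $\varnothing$ in this set when $V_r(x)=+\infty$. Each $G_j$ is $\ell$-Lipschitz in $x$, so
$$S(x')\subset S(x',r)\subset S(x,\,r+2\|x-x'\|).\tag{3}$$

We assume that a client can compute some element of $S(x,r)$. For convex LL problems this is an ordinary approximate solve. In general it is an approximate global solve, which is already needed to produce a nearly feasible point of (1).

### 3.2 The Algorithm

For a target $\varepsilon\in(0,\ell]$, set
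$$L:=A^2\Big(16+2\log_2\frac{A^2}{\ell\varepsilon}\Big),\qquad h:=\frac{\varepsilon}{12L},\qquad r:=\frac1A\Big(\frac{h\varepsilon}{200d}\Big)^2.$$
The method uses a two-point form of the spherical gradient estimator of Flaxman et al. (2005).

> **Algorithm 1: FedBiN**
>
> Start from $x^0\in\mathcal X$. Each client $i$ receives one independent, uniformly random unit vector $u_i\in\mathbb R^d$. For $k=0,1,\dots$:
>
> 1. The server sends $x^k$ to a set $I_k$ of clients.
> 2. Each $i\in I_k$ computes $y_i\in S_i(x^k,r)$ and $y_i'\in S_i(x^k+hu_i,r)$. It returns the scalar $\Delta_i=F_i(x^k+hu_i,y_i')-F_i(x^k,y_i)$.
> 3. The server sets $v^k=\frac{d}{h|I_k|}\sum_{i\in I_k}\Delta_iu_i$ and $x^{k+1}=\operatorname{Proj}_{\mathcal X}\big(x^k-\frac{v^k}{4L}\big)$.
> 4. If $\|x^{k+1}-x^k\|\le\varepsilon/L$, the server outputs $\hat x=x^{k+1}$.

## 4 Convergence Analysis

The proofs for this section are in Appendices B–D.

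**Theorem 4.1 (Smoothness of the original objective).** *Under Assumptions 2.1 and 2.2, $\Phi$ is continuously differentiable and $2A$-Lipschitz. For all $x$ and all $z\ne0$,*
$$|\Phi(x+z)-\Phi(x)-\langle\nabla\Phi(x),z\rangle|\le A^2\|z\|^2\Lambda(\|z\|),\tag{4}$$
$$\|\nabla\Phi(x+z)-\nabla\Phi(x)\|\le6A^2\|z\|\,\Lambda(\|z\|).\tag{5}$$
*If only one of $g_0,\dots,g_p$ depends on $x$, then $\nabla\Phi$ is $3A^2$-Lipschitz.*

**Remark 4.2.** The constants do not depend on $d$, on the geometry of $\mathcal Y$, or on the parts of $g_j$ that do not involve $x$. The loss $F$ need not be continuous in $y$. It can be a 0–1 error, or an exact demographic parity gap.

The remaining results need continuity of the loss, and use the residual
$$R(x):=\operatorname{dist}\big(0,\nabla\Phi(x)+\mathcal N_{\mathcal X}(x)\big).$$

**Assumption 4.3.** $F(x,\cdot)$ is 1-Lipschitz on $\mathcal Y$.

**Theorem 4.4 (Convergence).** *Let Assumptions 2.1, 2.2 and 4.3 hold, and let $\beta\in(0,1)$. There is $N_0=\tilde O(d^3A^3\varepsilon^{-3})$ with the following property. Suppose the sets $I_k$ have size at least $N_0$ and are chosen independently of the clients' data and directions. Then, with probability at least $1-\beta$, FedBiN stops within*
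$$1+\frac{L}{2\varepsilon^2}=\tilde O(A^2\varepsilon^{-2})$$
*rounds, and $R(\hat x)\le11\varepsilon$.*

The sets $I_k$ may overlap arbitrarily. Thus $N_0$ clients suffice in total, and no minimum participation fraction is required. For a feasible set that does not depend on $x$, the penalty direction of Kwon et al. (2023) removes the dependence on $d$.

**Proposition 4.5 (First-order estimator).** *Under the same assumptions, let $p=0$. Suppose that $F(x,\cdot)$ extends to $B$ with its value and first two derivatives bounded by 1. Let $y^\sigma$ minimize $G_0(x,\cdot)+\sigma F(x,\cdot)$ over $\mathcal Y$, where $\sigma=\varepsilon/(32\kappa^2\ell)$. Then*
$$Z:=\nabla_xF(x,y^*)+\frac{\nabla_xg_0(x,y^\sigma)-\nabla_xg_0(x,y^*)}{\sigma}$$
*satisfies $\|\mathbb EZ-\nabla\Phi(x)\|\le\varepsilon/2$ and $\mathbb E\|Z\|^2\le13A^3/\varepsilon$. The conclusion of Theorem 4.4 holds when $v^k$ averages $Z$ over $\tilde O(A^3\varepsilon^{-3})$ fresh clients per round, a number independent of $d$.*

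The finite problem (1) can remain discontinuous, but it is uniformly close to $\Phi$.

**Theorem 4.6 (The finite problem).** *Under Assumptions 2.1, 2.2 and 4.3, with probability at least $1-\beta$, every feasible point of (1) satisfies*
$$\Big|\frac1N\sum_iF_i(x,y_i)-\Phi(x)\Big|\le e_N:=C\sqrt{\frac{d\log(2+AN\operatorname{diam}\mathcal X)+\log(2/\beta)}{N}}.$$
*On this event, suppose $R(\hat x)\le11\varepsilon$. Then moving from $\hat x$ to a point of $\mathcal X$ at distance $t>0$ lowers the objective of (1) by at most $11\varepsilon t+A^2t^2\Lambda(t)+2e_N$.*

## 5 Examples and Lower Bounds

All instances in this section have $d=1$ and $p=0$. They are constructed in Appendix E.

**Proposition 5.1 (Sharpness of Theorem 4.1).**

1. *If $(b_0,a_0)$ is Gaussian but $\tau_0\equiv0$, then $\Phi$ can fail to be differentiable, even for polynomial $g_0$ and $F$.*
2. *With Gaussian $\xi_0$ and polynomial $g_0$ and $F$, $\Phi$ can fail to be twice differentiable.*
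3. *For Gaussian $\xi_0$ of standard deviation $s\le1$ and all large $m$, there is an instance with $\ell=O(1)$ and $\operatorname{Lip}(\Phi')\ge cm/s^2$. This matches the upper bound $3A^2$.*

**Proposition 5.2 (Number of clients).** *Let $\ell=1$, $\kappa\ge1$ and $\varepsilon\le c$. Suppose a procedure sees the complete data of $N$ sampled clients and returns $\hat x$ with $R(\hat x)\le\varepsilon$ with probability at least $2/3$, for every population satisfying Assumptions 2.1, 2.2 and 4.3. Then $N\ge cA^3\varepsilon^{-3}$.*

## 6 Conclusion

Heterogeneity in $m+2$ coefficients per LL function gives a nonconvex constrained bilevel problem a differentiable population objective. Its stationary points can be found in nearly as few rounds as gradient descent needs for a smooth single-level problem.

The guarantees are relative to an LL solver, and they reach the finite problem only up to the error $e_N$. We do not know whether the logarithm in Theorem 4.1 is necessary. We have not optimized the dependence on $d$ for coupled constraints.

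# Appendix

## A Notation

The letters $c,C$ denote positive absolute constants. The symbol $\tilde O$ hides logarithms of $dA/\varepsilon$, $2+A\operatorname{diam}\mathcal X$ and $1/\beta$.

For a function $\psi$ on $B$, let
$$[\psi]:=\max\{\sup|\psi|,\ \sup\|\nabla\psi\|,\ \operatorname{Lip}\nabla\psi\}.$$

For a signed measure $\nu$ of total mass zero on $\mathcal Y\cup\{\varnothing\}$, let $\|\nu\|$ be the mass of its positive part. This norm is lower semicontinuous under weak convergence. For bounded Borel $f$, it satisfies $|\int f\,d\nu|\le(\sup f-\inf f)\|\nu\|$.

For $y\in B$, put $e_y:=(\|y\|^2/2,\,-y,\,1)$. Then
$$\langle e_y,\chi(y')\rangle=\tfrac12\|y'-y\|^2,\qquad\|e_y\|\le\tfrac32.$$

## B Smoothness of the Population Objective

We condition on the type. All bounds are uniform in it, so they survive averaging.

For any tuple $g=(g_0,\dots,g_p)$ of continuous functions on $\mathcal Y$, put $G_j=g_j+\langle\xi_j,\chi\rangle$. Let $\mu(g)$ be the law of the resulting LL outcome. We write $g+\psi^{(j)}$ for the tuple with $\psi$ added to $g_j$.

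**Lemma B.1 (Uniqueness and discretization).** *The outcome $y^*$ is almost surely unique. Let $\mathcal Y_1\subset\mathcal Y_2\subset\cdots$ be nonempty finite subsets of $\mathcal Y$ with dense union. Then the outcomes $y_n^*$ over $\mathcal Y_n$ converge to $y^*$ almost surely.*

*Proof.* Fix all offsets except $a_0$, and suppose the feasible set is nonempty. The optimal value is a finite concave function of $a_0$, and every minimizer is a supergradient. The minimizer is therefore unique for almost every $a_0$.

Let $V(t)\in\mathbb R\cup\{+\infty\}$ be the optimal value under the constraints $G_j+t\le0$. It is nondecreasing, so it has at most countably many discontinuities. Changing $t$ translates $(b_1,\dots,b_p)$. By Fubini's theorem, $V$ is almost surely continuous at $0$.

If $V(0)=+\infty$, then $y_n^*=y^*=\varnothing$. Otherwise, strictly feasible points attain values arbitrarily close to $V(0)$. They form a relatively open subset of $\mathcal Y$, so the optimal values over $\mathcal Y_n$ tend to $V(0)$. Every cluster point of $(y_n^*)$ is then feasible and optimal, and equals $y^*$. ∎

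**Lemma B.2 (Deforming one function).** *For every $g$, $j$ and $\psi$,*
$$\|\mu(g+\psi^{(j)})-\mu(g)\|\le4\kappa[\psi],$$
$$\|\mu(g+\psi^{(j)})+\mu(g-\psi^{(j)})-2\mu(g)\|\le(4\kappa[\psi])^2.$$

*Proof.* **Step 1: reductions.** By Lemma B.1 and lower semicontinuity, we may assume that $\mathcal Y$ is finite. We normalize $[\psi]\le1$ and study the deformation $t\psi$.

Condition on all offsets other than $\xi:=\xi_j$. If $j\ge1$, we may assume that $G_0$ is injective on $\mathcal Y$, since this holds almost surely.

We may also replace $\rho_j$ by $\rho=\rho_j*\varphi$, where $\varphi$ is a smooth compactly supported mollifier. Such densities converge to $\rho_j$ in $L^1$, so the corresponding laws converge in norm. For $k=1,2$,
$$J_k(\eta):=\int\sup_{\|w\|\le\eta}\|\nabla^k\rho(\xi+w)\|\,d\xi\ \le\ \kappa^k\int\sup_{\|w\|\le\eta}\varphi(\xi+w)\,d\xi,\tag{6}$$
and the right side tends to $\kappa^k$ as $\eta\to0$.

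**Step 2: the cells are polyhedra.** Let $\mathcal Y'$ be the set of points that satisfy every constraint with index other than $j$. If $\mathcal Y'$ is empty, the outcome is always $\varnothing$ and there is nothing to prove.

Write $G^t=g_j+t\psi+\langle\xi,\chi\rangle$. Let $C_y(t)$ be the set of $\xi$ for which the outcome is $y$. Up to null sets, these cells partition $\mathbb R^{m+2}$ and are given by the following inequalities.

- For $j=0$ and $y\in\mathcal Y'$: $G^t(y')-G^t(y)\ge0$ for all $y'\in\mathcal Y'\setminus\{y\}$.
- For $j\ge1$ and $y\in\mathcal Y'$: $-G^t(y)\ge0$, and $G^t(y')\ge0$ for all $y'\in\mathcal Y'$ with $G_0(y')<G_0(y)$.
- For $j\ge1$ and $y=\varnothing$: $G^t(y')\ge0$ for all $y'\in\mathcal Y'$.

Each cell thus has the form $\{\xi:\langle n_i,\xi\rangle+c_i+tw_i\ge0\text{ for all }i\}$. We claim that it admits vectors $v$ and $e\ne0$ with
$$|w_i-\langle n_i,v\rangle|\le\langle n_i,e\rangle\ \text{ for all }i,\qquad\|v\|+\|e\|\le4.\tag{7}$$

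For $y=\varnothing$, take $v=0$ and $e=(1,0,0)$. For $y\in\mathcal Y'$, take $e=e_y$ and
$$v=\big(\psi(y)-\langle\nabla\psi(y),y\rangle,\ \nabla\psi(y),\ 0\big).$$
Then $\|v\|\le\sqrt5$, and Taylor's inequality gives
$$|\psi(y')-\langle v,\chi(y')\rangle|\le\tfrac12\|y'-y\|^2=\langle e,\chi(y')\rangle.$$
Both sides vanish at $y'=y$. This proves (7) for every inequality listed above.

**Step 3: a cell moves by a shear.** Fix a cell and write $\xi+tv=\zeta+\lambda e$, with $\zeta$ orthogonal to $e$.

By (7), the inequalities with $\langle n_i,e\rangle=0$ involve neither $\lambda$ nor $t$. They confine $\zeta$ to a fixed set $\mathcal Z$. Each remaining inequality bounds $\lambda$ from below by a function that is affine in $t$, with slope in $[-1,1]$. Hence
$$C_y(t)=\{\zeta+\lambda e-tv:\ \zeta\in\mathcal Z,\ \lambda\ge\theta(\zeta,t)\},$$
where $\theta(\zeta,\cdot)$ is convex and 1-Lipschitz.

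Fix $t>0$. For $\xi=\zeta+\lambda e$, define
$$\gamma(\xi):=\big(\theta(\zeta,t)-\theta(\zeta,0)\big)e-tv,\qquad\text{so that }\|\gamma(\xi)\|\le4t.$$
If no inequality bounds $\lambda$, take $\gamma=-tv$.

Each of the maps $\xi\mapsto\xi\pm\gamma(\xi)$ is a shear along $e$ followed by a translation. Both are therefore measure-preserving bijections. The first sends $C_y(0)$ onto $C_y(t)$. The second sends $C_y(0)$ onto a superset of $C_y(-t)$, because convexity gives
$$2\theta(\zeta,0)-\theta(\zeta,t)\le\theta(\zeta,-t).$$
Writing $P_y(t)=\int_{C_y(t)}\rho$, we obtain
$$P_y(t)-P_y(0)=\int_{C_y(0)}\big[\rho(\xi+\gamma)-\rho(\xi)\big]\,d\xi,$$
$$P_y(t)+P_y(-t)-2P_y(0)\le\int_{C_y(0)}\big[\rho(\xi+\gamma)+\rho(\xi-\gamma)-2\rho(\xi)\big]\,d\xi.$$

**Step 4: summing over cells.** In each of these two relations, the left sides sum to zero over $y$. The norm of the corresponding signed measure is therefore the sum of their positive parts, so upper bounds suffice. The cells $C_y(0)$ partition the space, and Taylor's formula yields
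$$\|P(t)-P(0)\|\le4t\,J_1(4t),\qquad\|P(t)+P(-t)-2P(0)\|\le16t^2J_2(4t).$$

These bounds hold for every base function $g_j$. A first difference of step $t$ is a sum of $n$ translated first differences of step $t/n$. A second difference of step $t$ is a sum of $n^2$ translated second differences of step $t/n$. Letting $n\to\infty$ and using (6) gives the bounds $4\kappa t$ and $16\kappa^2t^2$. Finally, we average over the conditioned offsets. ∎

**Lemma B.3 (Deforming all functions).** *Let $\eta>0$, and let $\psi=(\psi_0,\dots,\psi_p)$ satisfy $4\kappa[\psi_j]\le\eta$ for all $j$. Then*
$$\|\mu(g+\psi)-\mu(g)\|\le(p+1)\eta,$$
$$\|\mu(g+\psi)+\mu(g-\psi)-2\mu(g)\|\le(p+1)^2\eta^2\big(3+\log_2^+(1/\eta)\big).$$

*Proof.* The first bound follows by changing one function at a time.

For the second, let $U(t_0,\dots,t_p)=\mu\big((g_j+t_j\psi_j/\eta)_j\big)$. Let $T_j^t$ be translation by $t$ in coordinate $j$, and put
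$$D_j^t=T_j^t-T_j^{-t},\qquad E_j^t=T_j^t+T_j^{-t}.$$
Lemma B.2 gives $\|(E_j^t-2)U\|\le t^2$ at every point.

Fix $j\ne k$ and set $M_t=D_j^tD_k^tU$. Since $D_j^{2t}=D_j^tE_j^t$,
$$M_{2t}-4M_t=D_j^tD_k^t\big[E_k^t(E_j^t-2)+2(E_k^t-2)\big]U.$$
The right side has norm at most $16t^2$. Consequently
$$\frac{\|M_t\|}{t^2}\le\frac{\|M_{2t}\|}{(2t)^2}+4.$$
Start at $t=\eta/2$, double $\lceil\log_2^+(2/\eta)\rceil$ times, and use the trivial bound $\|M_t\|\le2$ at the last scale. At every point this gives
$$\|(T_j^\eta-1)(T_k^\eta-1)U\|\le\eta^2\big(3+\log_2^+(1/\eta)\big).$$
For $j=k$, the same bound follows directly from Lemma B.2.

Finally, $T_0^\eta\cdots T_p^\eta-1=\sum_jT_0^\eta\cdots T_{j-1}^\eta(T_j^\eta-1)$. Squaring this identity expresses the desired second difference as a sum of $(p+1)^2$ translates of the terms just bounded. ∎

**Proof of Theorem 4.1.** Write $\mu_x=\mu(g(x,\cdot))$, $t=\|z\|$ and $\psi_j=g_j(x+z,\cdot)-g_j(x,\cdot)$. Assumption 2.1 gives
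$$[\psi_j]\le\ell t,\qquad[g_j(x-z,\cdot)-g_j(x,\cdot)+\psi_j]\le\ell^2t^2.$$
By Lemma B.3, $\|\mu_{x+z}-\mu_x\|\le At$. Since $\ell\le A/4$, it follows that $\Phi$ is $2A$-Lipschitz. The two parts of that lemma together give
$$\|\mu_{x+z}+\mu_{x-z}-2\mu_x\|\le A^2t^2\Big(3+\log_2^+\frac1{\ell t}\Big)+A\ell t^2.$$

Put $F_x=F(x,\cdot)$. The second difference of $x\mapsto\int F_x\,d\mu_x$ equals
$$\int F_x\,d(\mu_{x+z}+\mu_{x-z}-2\mu_x)+\int(F_{x+z}+F_{x-z}-2F_x)\,d\mu_{x-z}+\int(F_{x+z}-F_x)\,d(\mu_{x+z}-\mu_{x-z}).$$
The last two terms have absolute values at most $\ell^2t^2$ and $4A\ell t^2$. Therefore
$$|\Phi(x+z)+\Phi(x-z)-2\Phi(x)|\le\omega(t):=A^2t^2\Big(5+\log_2^+\frac1{\ell t}\Big).\tag{8}$$

Every mollification $\tilde\Phi$ of $\Phi$ also satisfies (8). With $H(z)=\tilde\Phi(x+z)-\tilde\Phi(x)$, this gives $|H(z)-2H(z/2)|\le\omega(t/2)$. Moreover, $2^nH(2^{-n}z)\to\langle\nabla\tilde\Phi(x),z\rangle$. The Taylor remainder $\mathcal R(x,z)=H(z)-\langle\nabla\tilde\Phi(x),z\rangle$ thus obeys
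$$|\mathcal R(x,z)|\le\sum_{n\ge0}2^n\omega(2^{-n-1}t)\le A^2t^2\Lambda(t).$$
For $\|w\|=t$, it follows that
$$\langle\nabla\tilde\Phi(x+z)-\nabla\tilde\Phi(x),w\rangle=\mathcal R(x,z+w)-\mathcal R(x,z)-\mathcal R(x+z,w)\le6A^2t^2\Lambda(t).$$
The gradients of the mollifications are therefore bounded and equicontinuous. By the Arzelà–Ascoli theorem, $\Phi$ is $C^1$ and inherits (4) and (5).

If only one function depends on $x$, use Lemma B.2 in place of Lemma B.3. Then (8) holds with right side $3A^2t^2$. Every mollification has Hessian norm at most $3A^2$, which proves the last claim. ∎

## C Convergence Proofs

For a feasible LL problem, let $\Gamma\in[0,\infty]$ be the supremum of all $t$ such that
$$\max\{G_0(y)-G_0(y^*),\,G_1(y),\dots,G_p(y)\}\ge\tfrac t2\|y-y^*\|^2\quad\text{for all }y\in\mathcal Y.$$
For an infeasible problem, set $\Gamma=\infty$.

**Lemma C.1 (Quadratic growth).** *For every $g$ and $t>0$, $\ \mathbb P(\Gamma<t)\le\frac32(p+1)\kappa t$.*

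*Proof.* First let $\mathcal Y$ be finite. Let $\rho$ be the joint density of all offsets, and let $C_y$ be the set of offsets for which $y\in\mathcal Y$ is the unique solution. Put $\bar e_y=(e_y,\dots,e_y)$.

Adding $t\bar e_y$ to the offsets adds $\frac t2\|\cdot-y\|^2$ to every $G_j$. Hence $C_y+t\bar e_y\subset C_y$, and $\Gamma\ge t$ on this subset. The shifted cells are disjoint, so for almost every $t>0$,
$$\Big|\frac{d}{dt}\sum_y\mathbb P(C_y+t\bar e_y)\Big|\le\sum_y\int_{C_y+t\bar e_y}|\langle\nabla\rho,\bar e_y\rangle|\le\tfrac32(p+1)\kappa.$$
The sum is absolutely continuous in $t$, and at $t=0$ it is the probability of feasibility. Integrating proves the claim for finite $\mathcal Y$.

For general $\mathcal Y$, use the sets $\mathcal Y_n$ of Lemma B.1, with growth constants $\Gamma_n$. With probability at least $1-\frac32(p+1)\kappa t$, we have $\Gamma_n\ge t$ for infinitely many $n$. Since $y_n^*\to y^*$, the growth inequality passes to the dense set $\bigcup_n\mathcal Y_n$, and then to $\mathcal Y$. ∎

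**Lemma C.2 (Approximate solutions have similar losses).** *Under Assumption 4.3, for each $x$ and $\eta>0$ there is a random variable $W(x,\eta)\in[0,1]$ that bounds the oscillation of $F(x,\cdot)$ on $S(x,\eta)$ and satisfies*
$$\mathbb EW\le6\sqrt{A\eta},\qquad\mathbb EW^2\le7A\eta\Big(1+\log^+\frac1{7A\eta}\Big).$$

*Proof.* Suppose the tightened problem is feasible, with solution $\bar y$ and growth constant $\Gamma$. Every $y\in S(x,\eta)$ then satisfies $\|y-\bar y\|^2\le4\ell\eta/\Gamma$. In this case take $W=\min\{1,4\sqrt{\ell\eta/\Gamma}\}$.

Suppose instead that it is infeasible. If the relaxed constraints $G_j\le\ell\eta$ are also infeasible, then $S(x,\eta)=\{\varnothing\}$ and we take $W=0$. Otherwise take $W=1$. This last event has probability at most $2p\kappa\ell\eta$, because the two constraint systems differ by a shift of $2\ell\eta$ in each $b_j$.

Applying Lemma C.1 to the tightened problem gives, for $0<t<1$,
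$$\mathbb P(W>t)\le26(p+1)\kappa\ell\eta/t^2\le7A\eta/t^2.$$
Integrating this tail bound proves both claims. ∎

We use the vector Bernstein inequality (Pinelis, 1994). If $Z_1,\dots,Z_n$ are i.i.d. Euclidean vectors with $\|Z_i\|\le M$ and $\mathbb E\|Z_i\|^2\le\Sigma^2$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|>t\Big)\le2\exp\big(-cn\min\{t^2/\Sigma^2,\ t/M\}\big).\tag{9}$$

**Proof of Theorem 4.4.** With $\Lambda_0=L/A^2\ge16$, the parameters satisfy $\Lambda(h)\le\Lambda_0/2+\log_2\Lambda_0\le\Lambda_0$. Thus $A^2\Lambda(t)\le L$ for all $t\ge h$.

**Step 1: the exact estimator.** For fixed $x$, let
$$Z_i(x)=\frac dh\big[F_i(x+hu_i,y_i^*(x+hu_i))-F_i(x,y_i^*(x))\big]u_i.$$
By the divergence theorem, $\mathbb EZ_i(x)$ is the average of $\nabla\Phi$ over the ball of radius $h$ about $x$. By (5), it lies within $6Lh=\varepsilon/2$ of $\nabla\Phi(x)$.

We have $\|Z_i\|\le d/h$. Inclusion (3) also gives $\|Z_i\|\le\frac dh\big(\ell h+W_i(x,2h)\big)$. Lemma C.2 then yields $\mathbb E\|Z_i\|^2=\tilde O(d^2A/h)$.

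**Step 2: a uniform error bound.** Take an $r$-net of $\mathcal X$ with at most $(1+2\operatorname{diam}\mathcal X/r)^d$ points. Suppose that $x$ is within distance $r$ of the net point $\bar x$. Whichever approximate solutions the client returns at $x$, inclusion (3) gives
$$\Big\|\frac dh\Delta_iu_i-Z_i(\bar x)\Big\|\le Q_i(\bar x):=\frac dh\big[2\ell r+W_i(\bar x,3r)+W_i(\bar x+hu_i,3r)\big].$$
The choice of $r$ and Lemma C.2 give $0\le Q_i\le3d/h$ and $\mathbb EQ_i\le\varepsilon/8$. Hence $\mathbb EQ_i^2\le d\varepsilon/h$.

Apply (9) to $Z_i(\bar x)$ with $t=\varepsilon/4$, and to $Q_i(\bar x)$ with $t=\varepsilon/8$. Take a union bound over the net and over the first $1+\lfloor L/(2\varepsilon^2)\rfloor$ sets $I_k$. The total failure probability is at most $\beta$ once
$$|I_k|\ge N_0=\tilde O\Big(d\Big(\frac{d^2A}{h\varepsilon^2}+\frac d{h\varepsilon}\Big)\Big)=\tilde O(d^3A^3\varepsilon^{-3}).$$
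Outside the failure event the estimates hold for every $x\in\mathcal X$, including the adaptive iterates. Therefore $\|v^k-\nabla\Phi(x^k)\|\le\varepsilon$ in all these rounds.

**Step 3: descent.** Let $t=\|x^{k+1}-x^k\|$. The projection gives $\langle v^k,x^{k+1}-x^k\rangle\le-4Lt^2$. If $t>\varepsilon/L$, then (4) implies
$$\Phi(x^{k+1})-\Phi(x^k)\le-4Lt^2+\varepsilon t+Lt^2\le-2\varepsilon^2/L.$$
Since $0\le\Phi\le1$, this can happen at most $L/(2\varepsilon^2)$ times.

When $t\le\varepsilon/L$, we use $-v^k-4L(x^{k+1}-x^k)\in\mathcal N_{\mathcal X}(x^{k+1})$. The function $t\Lambda(t)$ is increasing, so (5) gives
$$R(x^{k+1})\le\|\nabla\Phi(x^{k+1})-\nabla\Phi(x^k)\|+\varepsilon+4Lt\le6\varepsilon+\varepsilon+4\varepsilon.\qquad∎$$

**Proof of Proposition 4.5.** Condition on the type. Fix a unit vector $z$, and let $\psi=\langle\nabla_xg_0(x,\cdot),z\rangle$, so that $[\psi]\le\ell$. Put $\mu_{\sigma,t}=\mu(g_0(x,\cdot)+\sigma F_x+t\psi)$.

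By Lemma B.2, $\|\mu_{x+tz}-\mu_{0,t}\|=O(t^2)$. Hence the directional derivative of the conditional objective is
$$\mathbb E\langle\nabla_xF(x,y^*),z\rangle+\partial_t\!\int F_x\,d\mu_{0,t}\Big|_{t=0}.$$

Consider
$$\mathcal V(\sigma,t)=\mathbb E\big[\min_{\mathcal Y}(G_0+\sigma F_x+t\psi)-\min_{\mathcal Y}G_0\big].$$
Almost sure uniqueness, Danskin's theorem and dominated convergence give $\partial_\sigma\mathcal V=\int F_x\,d\mu_{\sigma,t}$ and $\partial_t\mathcal V=\int\psi\,d\mu_{\sigma,t}$. By Lemma B.2, both are continuous and have quadratically bounded second differences in every direction, so both are $C^1$. The mixed derivatives of $\mathcal V$ therefore agree:
$$\partial_t\!\int F_x\,d\mu_{\sigma,t}=\partial_\sigma\!\int\psi\,d\mu_{\sigma,t}.$$
The map $\sigma\mapsto\int\psi\,d\mu_{\sigma,0}$ has a $32\kappa^2\ell$-Lipschitz derivative, again by Lemma B.2. Its difference quotient thus has error at most $16\kappa^2\ell\sigma=\varepsilon/2$. This proves the bias bound.

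Let $\delta=\|y^\sigma-y^*\|\le2$. Optimality of $y^\sigma$ gives $G_0(y^\sigma)-G_0(y^*)\le\sigma\delta$, so $\delta\le2\sigma/\Gamma$. Lemma C.1 gives $\mathbb P(\delta>t)\le3\kappa\sigma/t$, and hence $\mathbb E\delta^2\le12\kappa\sigma$. It follows that
$$\mathbb E\|Z\|^2\le2\ell^2+24\kappa\ell^2/\sigma\le13A^3/\varepsilon.$$
Also $\|Z\|\le CA^2/\varepsilon$. Apply (9) in each round, conditionally on the past, and repeat Step 3. ∎

## D Correspondence with the Finite Federated Problem

**Proof of Theorem 4.6.** Let $\eta=1/(AN)$, and take an $\eta$-net of $\mathcal X$ with at most $(1+2\operatorname{diam}\mathcal X/\eta)^d$ points. If $x$ is within $\eta$ of the net point $\bar x$ and $y_i\in S_i(x)$, then (3) gives
$$|F_i(x,y_i)-F_i(\bar x,y_i^*(\bar x))|\le\ell\eta+W_i(\bar x,2\eta).$$
Moreover, $\mathbb EW_i(\bar x,2\eta)\le6\sqrt{2/N}$ and $|\Phi(x)-\Phi(\bar x)|\le2/N$.

At each net point, apply Hoeffding's inequality to the $[0,1]$-valued variables $F_i(\bar x,y_i^*(\bar x))$ and $W_i(\bar x,2\eta)$. A union bound proves the first claim.

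If $R(\hat x)\le11\varepsilon$, then $\langle\nabla\Phi(\hat x),x-\hat x\rangle\ge-11\varepsilon\|x-\hat x\|$ for all $x\in\mathcal X$. The second claim now follows from (4) and the first claim. ∎

## E Proofs of the Lower Bounds

We write $a=a_0$ throughout.

**Proof of Proposition 5.1.**

*Part 1.* Take $\mathcal Y=\{-1,0,1\}$, $g_0=x(1-y^2)$ and $F=1-y^2$. Up to ties, the minimizer is $0$ exactly when $x<-|a|$. Thus $\Phi(x)=\mathbb P(|a|<-x)$. This function vanishes for $x\ge0$ and has a nonzero left derivative at $0$.

*Part 2.* Take $\mathcal Y=\{\pm1/\sqrt2\}^2$, $g_0=\sqrt2\,xy_1y_2$, $F=\frac12+y_1y_2$, and standard Gaussian offsets. Write $a=(a',a'')$. The minimizer has coordinates of equal sign exactly when $|a'+a''|-|a'-a''|>2x$.

Let $Q$ be the standard Gaussian tail function. Then $\Phi(x)=2Q(x)^2$ for $x\ge0$, and $\Phi(x)=1-2Q(-x)^2$ for $x<0$. Hence
$$\Phi(x)=\frac12-\sqrt{\frac2\pi}\,x+\frac{x|x|}{\pi}+O(|x|^3),$$
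so $\Phi$ has no second derivative at $0$.

*Part 3.* Now let $Q$ be the tail function of one coordinate of a uniform point on the unit sphere in $\mathbb R^m$. That coordinate has density proportional to $(1-t^2)^{(m-3)/2}$. Therefore $Q(t)=(1-t^2)^{m/2+o(m)}$ for fixed $t\in(0,1)$. With $\delta=50/(m-3)$, the same formula for the density gives $Q(0.1+\delta)\le e^{-5}Q(0.1)$.

Draw sets $\mathcal Y^0$ and $\mathcal Y^1$, each consisting of $M=\lceil3/Q(0.1)\rceil$ independent uniform points. All pairwise distances are at least 1, except with probability at most $2M^2Q(1/2)=o(1)$.

Given $a$, consider the maximum of $\langle-a/\|a\|,y\rangle$ over either set. It is below $0.1$ with probability at most $e^{-3}$, and above $0.1+\delta$ with probability at most $4e^{-5}$. Also $\|a\|<2s\sqrt m$ with probability $1-o(1)$.

Let $\psi=i$ on $\mathcal Y^i$. Take $\mathcal Y=\mathcal Y^0\cup\mathcal Y^1$, $g_0=x\psi$ and $F=\psi$, and put $\bar x=2s\sqrt m\,\delta$. For large $m$, the minimizer at $x=\bar x$ lies in $\mathcal Y^0$ with probability at least $0.9$. Likewise, the minimizer at $x=-\bar x$ lies in $\mathcal Y^1$ with probability at least $0.9$. Some 1-separated realization of $\mathcal Y$ therefore has $\Phi(-\bar x)-\Phi(\bar x)\ge1/2$.

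For this realization, $\psi$ extends to $B$ as a sum of smooth bumps with disjoint supports, so $\ell=O(1)$. We have $\sup|\Phi'|\ge1/(4\bar x)\ge c\sqrt m/s$. Since $0\le\Phi\le1$ on $\mathbb R$, we also have $\Phi'(x)^2\le2\operatorname{Lip}(\Phi')$ for every $x$. The claim follows. ∎

**Proof of Proposition 5.2.** We use Le Cam's two-point method. Let $s=C/\kappa$ and $\theta=s\varepsilon$, and take the constant $c$ small enough that $\theta\le1/48$. Set $\mathcal X=[-s,s]$, $\mathcal Y=\{-1,1\}$ and $g_0=xy$.

There are two equally likely types, with $F_\pm=(1\mp y)/2$. Given the type, $-a/s$ has density $\pi_\pm$. The offsets $b_0$ and $\tau_0$ are independent $N(0,s^2)$ variables. Then
$$\Phi'(x)=\frac{(\pi_+-\pi_-)(x/s)}{2s}.$$

In the first population, $\pi_\pm$ are fixed smooth, compactly supported densities equal to $\frac14\pm\frac t8$ on $[-1,1]$. Thus $\Phi'(x)=x/(8s^2)$ on $\mathcal X$, and $R(x)\le\varepsilon$ exactly when $|x|\le8s\theta$.

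For the second population, fix a smooth function $\phi$ supported in $(-1,1)$, with $|\phi|\le1$, $\int\phi=0$ and $\phi=1$ on $[-\frac14,\frac14]$. Add $6\theta\,\phi(t/(32\theta))$ to $\pi_+$. The result is a density, and the $L^1$ norms of its first two derivatives are bounded by an absolute constant. Both populations therefore satisfy Assumption 2.2 when $C$ is large enough.

In the second population, $\Phi'\ge2\varepsilon$ on $|x|\le8s\theta$. The two sets of valid answers are thus disjoint, so a successful procedure distinguishes the populations. This requires the two $N$-sample laws to be at total variation distance at least $1/3$.

The $\chi^2$ divergence between the two single-client laws is at most $\frac12\cdot8\cdot36\theta^2\cdot64\theta=9216\,\theta^3$, and it bounds their relative entropy. By Pinsker's inequality, the total variation distance is at most $\sqrt{4608\,N\theta^3}$. Hence $N\ge c\,\theta^{-3}$. Since $A=4\kappa$, this is the claimed bound. ∎
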